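# Geometric Superposition and the Inverse Crystallization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse crystallization problem asks which infinite structures can be ground states of identical particles with a radial pair potential. Such a potential is a single function of one variable and sees neither directions nor particle labels. Rigorous results cover only a few special structures. We show that, up to an arbitrarily small displacement, there is no restriction. In every dimension $n\ge2$, each Delone set is uniformly close to a ground state of a smooth, finite-range radial pair potential, all of whose ground states look locally like the target. In particular, every periodic crystal has a small perturbation that is the unique ground state of such a potential. We also obtain one-component quasicrystals, and ground states without Bragg peaks. The displacement cannot be omitted. The proof combines two ingredients that resemble those of the geometric Kolmogorov-Arnold theorem: a continuous inner function stores a particle's environment in scalar invariants, and a few anchor points force these scalars to be consistent.

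## 1 Introduction

The simplest model of a solid consists of identical particles in $\mathbb R^n$ with energy
$$E_V(X)=\sum_{\{x,y\}\subset X}V(|x-y|). \tag{1}$$
The crystallization problem asks for the structure of its minimizers as the number of particles grows [6]. The inverse problem prescribes the structure and asks for $V$ [8, 24]. Many potentials have been designed numerically, but the limits of radial pair forces have remained an open question [24, 25].

One may expect severe limits, since a function of one variable seems too small to prescribe a structure in space. Kolmogorov's superposition theorem [16] shows that such counting can mislead. Alesiani, Maruyama, Christiansen and Zaverkin [1] recently gave it a geometric form. They represent any continuous rotation-invariant function of a point cloud by univariate functions of pairwise invariants. They also observe that the invariants involving a few anchors determine all the others.

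Their work concerns representing a given energy. For the inverse problem, only one shared univariate function is available, and the target must beat every competing configuration. We meet both requirements by writing an analogue of the inner function into the positions of the particles.

This paper makes three contributions.

- We show that, after a small displacement of the target, every continuous many-body site energy is exactly a radial pair sum (Theorem A.3).
- We solve the inverse problem, up to a small displacement, for every Delone set (Theorem 4.1). The range of the potential depends only on the dimension and the covering radius.
- We apply this to crystals, quasicrystals and structures without Bragg peaks, and show that the displacement is necessary (Section 6).

The proofs are in the supplementary material. Table 1 compares the result with earlier ones.

## 2 Related Works

**Crystallization theorems.** Pair potentials are known to produce the triangular lattice [23] and the square lattice [5] in the plane. In three dimensions, Flatley and Theil [12] obtain the face-centred cubic lattice with an additional three-body term. At prescribed density, Sütő [22] treats infinite-range potentials with compactly supported Fourier transform, and the $E_8$ and Leech lattices are universally optimal [9]. These theorems address natural classes of potentials and particular structures. We design the potential and allow any structure.

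**Inverse design.** Cohn and Kumar [8] give rigorous results for finite configurations. For infinite targets, the evidence is mostly numerical [24, 25]. The disordered ground states in [26] are also numerical, and use long-range interactions of up to four bodies.

**Aperiodic ground states.** Hamrick and Radin [14] found nonperiodic ground states on the line. Radin [19] obtained quasiperiodic ones in the plane from isotropic pair forces, by encoding tiles as particle species. On a fixed lattice, infinite-range many-body interactions give very general ground states [20]. A one-component icosahedral quasicrystal has been seen in simulation [11]. We know of no earlier proof that a finite-range radial potential forces identical particles in $\mathbb R^3$ into a quasicrystal.

**Unlabeled distances.** Generic finite configurations are determined by their unlabeled distances [7]. Our decoding step follows the principle, used in [13], that an algebraic relation among few generic lengths must come from a complete subgraph. Here lengths may be reused and there may be uncountably many labels. Displacements that depend continuously on a point's environment were studied in [4].

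| Result | Dimension | Interaction | Ground states |
|---|---|---|---|
| Radin (1986) | 2 | pair, several species | a quasiperiodic example |
| Sütő (2005) | 3 | pair, infinite range | bcc at a threshold density |
| Theil (2006) | 2 | pair | triangular lattice |
| Flatley–Theil (2015) | 3 | pair and three-body | fcc |
| Bétermin et al. (2021) | 2 | pair | square lattice |
| Cohn et al. (2022) | 8, 24 | pair, prescribed density | $E_8$, Leech |
| **Theorem 4.1** | all $n\ge2$ | smooth pair, finite range | any Delone set, up to $\varepsilon$ |

*Table 1: Rigorous ground-state results for isotropic interactions in the continuum.*

## 3 Background

**Configurations.** Throughout, $n\ge2$, $B_r(z)$ is an open ball, and $B_r=B_r(0)$. Isometries include reflections. A *configuration* is a nonempty locally finite multiset in $\mathbb R^n$. A *Delone set* is a uniformly separated set that meets every ball of some fixed radius. *Periodic* means invariant under a lattice of full rank.

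Two configurations are *$\delta$-close on $U$* if some partial matching between them covers all their points in $U$ and moves each matched point by less than $\delta$.

**Ground states.** Let $\mathcal G$ be a nonempty family of Delone sets that is closed under isometries. We say that $V$ *selects* $\mathcal G$ if the following hold.

- **(S1)** For every $G\in\mathcal G$ and $x\in G$, we have $\sum_{y\in G\setminus\{x\}}V(|x-y|)=-1$.
- **(S2)** $-N/2\le\min_{|X|=N}E_V(X)\le-N/2+CN^{1-1/n}$ for all $N$.
- **(S3)** For all $L,\delta>0$ there is $C_{L,\delta}$ with this property. For every finite $X$, and all but at most $C_{L,\delta}(E_V(X)+|X|/2)$ particles $x\in X$, the configuration $X$ is $\delta$-close on $B_L(x)$ to a member of $\mathcal G$.
- **(S4)** Every periodic configuration outside $\mathcal G$ has energy per particle greater than $-1/2$.

Thus, in a minimizer with $N$ particles, all but $O(N^{1-1/n})$ particles see a member of $\mathcal G$. No density, boundary condition or reference lattice is imposed.

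**Pattern spaces.** A *pattern space* is a nonempty family $\Xi$ of Delone sets containing $0$, with a common covering radius, such that:

1. $\Lambda-v\in\Xi$ whenever $v\in\Lambda\in\Xi$;
2. for each finite $T$, only finitely many patches $\Lambda\cap B_T$ occur;
3. a set $\Lambda$ belongs to $\Xi$ if all its patches $\Lambda\cap B_T$ occur.

Declare two patterns near each other if they agree on a large ball about $0$. Then $\Xi$ is compact, metrizable and totally disconnected. It has *local rules* if, for some finite $T_1$, it contains every set $\Lambda\ni0$ whose patches $(\Lambda-v)\cap B_{T_1}$, $v\in\Lambda$, all occur.

**The anchor identity.** Let $z_0,\dots,z_n\in\mathbb R^n$ be affinely independent. Put $H_{ij}=\langle z_i-z_0,z_j-z_0\rangle$ and, for another point $z$, put $p_j=\langle z-z_0,z_j-z_0\rangle$. Then
$$|z-z_0|^2=p^TH^{-1}p. \tag{2}$$
This is the one-row case of the identity $XX^T=XY^T(YY^T)^\dagger YX^T$ used in [1], and a form of the Cayley–Menger relation. The inner products here and the squared distances determine each other by a rational linear change of variables. So (2) makes the $\binom{n+2}2$ squared distances algebraically dependent.

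**Kolmogorov superposition.** Kolmogorov writes any continuous function on a cube as $\sum_q\psi_q(\sum_p\phi_{qp}(x_p))$, with fixed inner functions. In the proof, arithmetically independent values of the inner functions let one scalar identify a multidimensional cell. The outer function can then be prescribed cell by cell [15, 16]. We use this mechanism, with algebraic independence.

## 4 Inverse Crystallization Theorem

Let $K=K(n)$ be the constant of Lemma A.7. Call a pattern space *admissible* if every $\Lambda\in\Xi$ has at least $K$ points in every ball of radius $1/2$, and has no period $v$ with $0<|v|\le10$. The first condition is a choice of scale. For a continuous map $\tau:\Xi\to B_\varepsilon$, define
$$v^\tau=v+\tau(\Lambda-v),\qquad \Lambda^\tau=\{v^\tau:v\in\Lambda\}.$$

The map $\tau$ is our inner function. Theorem A.3 provides a single $\tau$ for which every continuous $f:\Xi\to\mathbb R$ has the form
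$$f(\Lambda)=\sum_{v\in\Lambda\setminus\{0\}}\phi(|v^\tau-0^\tau|), \tag{3}$$
with $\phi$ continuous and of finite range. The reason is that the distance between two nearby displaced points identifies the environments of both.

Equation (3) says nothing about competitors, which could assemble the favourable distances in another way. The anchor identity prevents this. Any $n+2$ points satisfy (2), whereas our lengths satisfy no such relation unless they fit together as in the target. Theorem A.4 concludes that a pair potential selects exactly the isometric images of the sets $\Lambda^\tau$. Rounding to a fine periodic set then removes the assumptions on the target.

> **Theorem 4.1 (Arbitrary targets).** Let $\Lambda_0\subset\mathbb R^n$ be a Delone set meeting every ball of radius $R$, and let $\varepsilon>0$. There is $V\in C^\infty([0,\infty))$, vanishing on $[18KR,\infty)$, that selects a family $\mathcal G$ with these properties.
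>
> 1. Some member of $\mathcal G$ is $\varepsilon$-close to $\Lambda_0$ on all of $\mathbb R^n$.
> 2. On every ball, every member of $\mathcal G$ is $\varepsilon$-close to an isometric image of $\Lambda_0$.
> 3. If $\Lambda_0$ is periodic, then $\mathcal G$ consists of the isometric images of one periodic set.

## 5 Superposition Potentials

Let $D$ be the compact set of distances between nearby points of the displaced patterns. The potential has two terms:
$$V(r)=\underbrace{-\hat w(r)}_{\text{binding}}+\underbrace{M\,b(r)}_{\text{penalty}}. \tag{4}$$
The function $\hat w\ge0$ represents the constant $f=1$ in the form (3). Every site of the target therefore has the same energy, however different the sites look, and a missing bond always costs energy. The function $b\ge0$ vanishes exactly on $D\cup[4.5,\infty)$, and $M$ is a large constant.

We call the points of $D\cap[0,4.5)$ the *wells*. For periodic targets, and for admissible pattern spaces with local rules, finitely many wells suffice. In general the wells may contain a Cantor set. This is how a finite-range potential enforces a structure that has no local rules.

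## 6 Evaluation on Target Structures

The following are consequences of the theorems. No simulations are involved.

### 6.1 Periodic crystals

By Theorem 4.1, periodic sets that are unique ground states, up to isometry, are dense among all periodic sets under uniform displacement. This holds in every dimension $n\ge2$ and for any number of inequivalent sites. The perturbed crystal may have a larger unit cell and less symmetry.

### 6.2 Quasicrystals

Suppose no member of $\Xi$ has a nonzero period. Then $\Xi$ is admissible after rescaling. By Theorem A.4, no ground state has a nonzero period, and every periodic configuration has strictly higher energy per particle.

The same theorem shows that $\Lambda+t\mapsto\Lambda^\tau+t$ is injective. This map is continuous on the compact space of translates of patterns and commutes with translations. It is therefore a topological conjugacy onto its image.

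For uniquely ergodic spaces of Delone sets, the diffraction is pure point exactly when the dynamical spectrum is, and Bragg peaks lie at dynamical eigenvalues [3]. So uniquely ergodic targets with pure point diffraction give ground states with pure point diffraction. Examples are the Penrose vertices, and point sets mutually locally derivable with Danzer's icosahedral tiling [2]. Both have local rules, so finitely many wells suffice.

### 6.3 Structures without Bragg peaks

Take the endpoints of the self-similar tilings of the line generated by $a\mapsto abbb$, $b\mapsto a$. The inflation factor is not a Pisot number, so this uniquely ergodic system has no nonzero eigenvalue [21]. Its $n$-fold Cartesian product has the same two properties and no periods. By Section 6.2, some smooth finite-range radial potential has only ground states with no Bragg peak outside the origin.

### 6.4 Necessity of the displacement

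Following Patterson [18], consider
$$(\{0,1,3,4\}+8\mathbb Z)\times\mathbb Z^{n-1}\qquad\text{and}\qquad(\{0,1,2,5\}+8\mathbb Z)\times\mathbb Z^{n-1}.$$
Both motifs have differences $\pm\{1,1,2,3,3,4\}$ modulo $8$. The two crystals thus have equal energy per particle for every finite-range $V$. They are not congruent, because only the second has a point with $2n$ neighbours at distance $1$. Hence neither is a unique ground state, and Theorem 4.1 fails without the displacement.

## 7 Conclusions

Up to an arbitrarily small displacement, smooth finite-range radial pair potentials produce every Delone structure. At this level of accuracy, angular forces, long-range forces and additional species are unnecessary.

The result concerns zero temperature. The potentials have many narrow wells and depend on $\varepsilon$. We make no claim about positive temperature, the dynamics of assembly, or specific physical potentials such as Lennard-Jones. We also do not characterize the targets that can be selected with no displacement.

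## References

[1] F. Alesiani, T. Maruyama, H. Christiansen, V. Zaverkin. Geometric Kolmogorov-Arnold superposition theorem. arXiv:2502.16664, 2025.

[2] M. Baake, U. Grimm. *Aperiodic Order, Vol. 1*. Cambridge University Press, 2013.

[3] M. Baake, D. Lenz. Dynamical systems on translation bounded measures: pure point dynamical and diffraction spectra. *Ergodic Theory Dynam. Systems* 24, 2004.

[4] M. Baake, D. Lenz. Deformation of Delone dynamical systems and pure point diffraction. *J. Fourier Anal. Appl.* 11, 2005.

[5] L. Bétermin, L. De Luca, M. Petrache. Crystallization to the square lattice for a two-body potential. *Arch. Ration. Mech. Anal.* 240, 2021.

[6] X. Blanc, M. Lewin. The crystallization conjecture: a review. *EMS Surv. Math. Sci.* 2, 2015.

[7] M. Boutin, G. Kemper. On reconstructing $n$-point configurations from the distribution of distances or areas. *Adv. Appl. Math.* 32, 2004.

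[8] H. Cohn, A. Kumar. Algorithmic design of self-assembling structures. *Proc. Natl. Acad. Sci. USA* 106, 2009.

[9] H. Cohn, A. Kumar, S. Miller, D. Radchenko, M. Viazovska. Universal optimality of the $E_8$ and Leech lattices and interpolation formulas. *Ann. of Math.* 196, 2022.

[10] D. Conlon, J. Fox, W. Gasarch, D. Harris, D. Ulrich, S. Zbarsky. Distinct volume subsets. *SIAM J. Discrete Math.* 29, 2015.

[11] M. Engel, P. Damasceno, C. Phillips, S. Glotzer. Computational self-assembly of a one-component icosahedral quasicrystal. *Nature Materials* 14, 2015.

[12] L. Flatley, F. Theil. Face-centered cubic crystallization of atomistic configurations. *Arch. Ration. Mech. Anal.* 218, 2015.

[13] I. Gkioulekas, S. Gortler, L. Theran, T. Zickler. Trilateration using unlabeled path or loop lengths. *Discrete Comput. Geom.* 71, 2024.

[14] G. Hamrick, C. Radin. The symmetry of ground states under perturbation. *J. Stat. Phys.* 21, 1979.

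[15] J.-P. Kahane. Sur le théorème de superposition de Kolmogorov. *J. Approx. Theory* 13, 1975.

[16] A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114, 1957.

[17] J. Mycielski. Independent sets in topological algebras. *Fund. Math.* 55, 1964.

[18] A. L. Patterson. Ambiguities in the X-ray analysis of crystal structures. *Phys. Rev.* 65, 1944.

[19] C. Radin. Crystals and quasicrystals: a continuum model. *Comm. Math. Phys.* 105, 1986.

[20] C. Radin. Disordered ground states of classical lattice models. *Rev. Math. Phys.* 3, 1991.

[21] B. Solomyak. Dynamics of self-similar tilings. *Ergodic Theory Dynam. Systems* 17, 1997.

[22] A. Sütő. Crystalline ground states for classical particles. *Phys. Rev. Lett.* 95, 2005.

[23] F. Theil. A proof of crystallization in two dimensions. *Comm. Math. Phys.* 262, 2006.

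[24] S. Torquato. Inverse optimization techniques for targeted self-assembly. *Soft Matter* 5, 2009.

[25] G. Zhang, F. Stillinger, S. Torquato. Probing the limitations of isotropic pair potentials to produce ground-state structural extremes via inverse statistical mechanics. *Phys. Rev. E* 88, 2013.

[26] G. Zhang, F. Stillinger, S. Torquato. Classical many-particle systems with unique disordered ground states. *Phys. Rev. E* 96, 2017.

---

# Supplementary Material

## A Main theorems for radial pair potentials

We use two published results.

**Theorem A.1** ([17]). *Given countably many closed nowhere dense subsets of finite powers of a nondegenerate closed interval, the interval contains a Cantor set such that no tuple of distinct points of it lies in any of these subsets.*

Applied to zero sets of polynomials, this gives, in any interval, a Cantor set that is algebraically independent over a given countable subfield of $\mathbb R$.

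Call a finite set *rainbow* if its pairwise distances are all different.

**Theorem A.2** ([10]). *For all $n$ and $t$ there is $K$ such that every set of at least $K$ points in $\mathbb R^n$ has a rainbow subset of size $t$.*

The lemmas in Section A.5 depend only on these results and on Section A.1.

### A.1 Labels, lengths and weights

Fix an admissible $\Xi$. We may assume $0<\varepsilon<1/20$. The space of pairs
$$\mathcal P=\{(\Lambda,v):\Lambda\in\Xi,\ v\in\Lambda,\ 0<|v|\le5\}$$
is compact. The *reversal* of $(\Lambda,v)$ is $(\Lambda-v,-v)$.

**Labels.** There are no short periods. So, by compactness, there is a finite $T_0\ge2$ such that distinct points of a pattern at distance at most $10$ have different patches of radius $T_0$.

Fix $T\in[T_0+10,\infty]$. We take $T=\infty$ in general, with $B_\infty=\mathbb R^n$. If $\Xi$ has local rules, we may instead take a finite $T\ge T_1$. The *label* of $\Lambda$ is $\Lambda\cap B_T$, and the *core* of a label is its intersection with $B_{T_0}$. The label space $\mathcal C$ equals $\Xi$ if $T=\infty$, and is finite otherwise.

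Join the labels $c$ of $\Lambda$ and $c'$ of $\Lambda-v$ by an edge whenever $(\Lambda,v)\in\mathcal P$. Adjacent labels have different cores, so this graph has no loops. The vector $v$ is the unique point of $c\cap\overline B_5$ for which $(c-v)\cap B_{T_0}$ is the core of $c'$. We denote it by $v(c,c')$ and put $v(c,c)=0$. Then $v(c',c)=-v(c,c')$.

If $c,c',c''$ are pairwise adjacent or equal, and $|v(c,c')|,|v(c,c'')|\le2.5$, then
$$v(c',c'')=v(c,c'')-v(c,c'). \tag{5}$$
Indeed, $c'$ agrees with $c-v(c,c')$ on $B_{T_0+5}$. So the right side is a point of $c'\cap\overline B_5$ whose patch of radius $T_0$ is the core of $c''$.

**Lengths.** Let $\Bbbk$ be the countable field generated by the coordinates of the vectors $v$ occurring in $\mathcal P$. By Theorem A.1, the interval $(0,\varepsilon/\sqrt n)$ contains a Cantor set that is algebraically independent over $\Bbbk$. Embed $\mathcal C\times\{1,\dots,n\}$ in it. This gives a continuous $\tau:\mathcal C\to B_\varepsilon$ whose coordinates $\tau_i(c)$, over all $c$ and $i$, are algebraically independent over $\Bbbk$. We also regard $\tau$ as a map on $\Xi$.

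The *length* of the edge $e=\{c,c'\}$ is
$$d_e=|v(c,c')+\tau(c')-\tau(c)|.$$
It differs from $|v(c,c')|$ by less than $0.1$. By Lemma A.6, lengths are positive and distinct edges have distinct lengths. The set $D$ of lengths is a continuous image of $\mathcal P$, hence compact. Every distance in $\Lambda^\tau$ lies in $D\cup[4.9,\infty)$.

**Weights.** For $(\Lambda,v)\in\mathcal P$, put
$$w(\Lambda,v)=\frac1{\operatorname{vol}B_1}\int_{B_1\cap B_1(v)}\frac{dz}{|\Lambda\cap B_1(z)|-1}.$$
This is invariant under reversal and depends only on $v$ and $\Lambda\cap B_2$. It is positive exactly when $|v|<2$. For $z\in B_1$, the denominator counts the nonzero $v\in\Lambda$ with $z\in B_1(v)$. Therefore
$$\sum_v w(\Lambda,v)=1,\qquad 0\le w\le\frac1{K-1}. \tag{6}$$

The weight depends only on the edge, so we may regard it as a function on $D$. It takes finitely many values $w_j$, on disjoint compact sets $D_j$. The sets $D_j$ with $w_j>0$ lie in $(0,2.1)$.

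### A.2 Exact superposition by a pair function

> **Theorem A.3 (Pair superposition).** Let $\Xi$ be admissible, and let $\tau$ be as above with $T=\infty$. Every continuous $f:\Xi\to\mathbb R$ has the form (3), with $\phi$ continuous and zero on $[2.1,\infty)$.

*Proof.* For $x\in\Lambda$, let $x',x''$ be the two lexicographically first points of $\Lambda\cap B_1(x)\setminus\{x\}$. Assign $f(\Lambda-x)/2$ to each of the pairs $\{x,x'\}$ and $\{x,x''\}$, and $-f(\Lambda-x)/2$ to $\{x',x''\}$. These contributions sum to $f(\Lambda-x)$ at $x$, and to zero at $x'$ and $x''$.

Let $F(\Lambda,v)$ be the total assigned to $\{0,v\}$. Then $F$ is continuous on $\mathcal P$, invariant under reversal, and zero for $|v|\ge2$. Moreover, $\sum_vF(\Lambda,v)=f(\Lambda)$.

The length map $\mathcal P\to D$ is a continuous surjection of compact metric spaces. Each fibre consists of a pair and its reversal. So $F$ descends to a continuous function $\phi$ on $D$, which vanishes on $D\cap[2.1,\infty)$. Set $\phi=0$ on $[2.1,\infty)$ and extend it by Tietze's theorem. ∎

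### A.3 Ground states for pattern spaces

> **Theorem A.4 (Pattern spaces).** Let $\Xi$ be admissible and let $\tau$ be as in Section A.1. There is a smooth $V$ of the form (4), zero on $[4.5,\infty)$, that selects the family $\mathcal G$ of isometric images of the sets $\Lambda^\tau$, $\Lambda\in\Xi$. If $\mathcal C$ is finite, then $V$ has finitely many wells. For $\Lambda,\Lambda'\in\Xi$ and $t\in\mathbb R^n$, the equality $\Lambda^\tau+t=(\Lambda')^\tau$ implies $\Lambda+t=\Lambda'$.

*Proof.* **Step 1: the potential.** Let $r_0=\frac12\min D$. A superscript $\eta$ denotes an open $\eta$-neighbourhood. Choose $\eta<r_0$ so that the sets $D_j^\eta$ are disjoint and those with $w_j>0$ lie in $(0,2.1)$. Extend $w$ by giving it the value $w_j$ on $D_j^\eta$.

For small enough $\eta$, the following holds. If $x\in Y\subset\overline B_{2.1}(x)$ and all distances in $Y$ lie in $D^\eta$, then
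$$\sum_{y\in Y\setminus\{x\}}w(|x-y|)\le1. \tag{7}$$
Otherwise, take counterexamples with $x=0$ and $\eta\to0$. They are $r_0$-separated, hence of bounded size. Along a subsequence, the size is constant, the points converge, and each summand is constant. The limit has all distances in $D$ and contradicts Lemma A.8.

Fix such an $\eta$. Let $\hat w=\sum_jw_j\chi_j$, where $0\le\chi_j\le1$ is smooth, equals $1$ on $D_j$, and is supported in $D_j^\eta$. Every closed subset of the line is the zero set of a nonnegative smooth function. So we can choose a smooth $b\ge0$, constant near $0$, whose zero set is $D\cup[4.5,\infty)$.

For a particle $x$ of a configuration $X$, put $Y(x)=X\cap\overline B_{2.1}(x)$ and
$$S(x)=\sum_{y\ne x}\hat w(|x-y|),\qquad P(x)=\sum_{y\ne x}b(|x-y|),\qquad \Delta(x)=|1-S(x)|+P(x).$$
The sums run over the other particles, with multiplicity. By (6), members of $\mathcal G$ have $S=1$ and $P=0$ everywhere. This proves (S1) for any $M$.

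**Step 2: the energy bound.** We choose $M$ so that every finite $X$ satisfies
$$2E_V(X)+|X|\ge\sum_{x\in X}\Delta(x). \tag{8}$$

Call a pair *bad* if its distance lies in the compact set $[0,4.2]\setminus D^\eta$. Let $\beta>0$ be the minimum of $b$ on this set, and let $J$ be the number of bad pairs. Then $\sum_xP(x)\ge2\beta J$. By (7), $S(x)>1$ is possible only if $Y(x)$ contains a bad pair. In every case $S(x)\le|Y(x)|$.

Tile space by cubes $Q$ of diameter $r_0$, and let $N_Q$ count the particles in $Q$. Two particles in one cube form a bad pair, so $\sum_QN_Q(N_Q-1)\le2J$. At most $CJ$ cubes contain a particle with $S>1$, because each such cube lies near a bad pair. Here and below, constants do not depend on $X$.

Each cube is within distance $2.1$ of boundedly many cubes $Q'$, and
$$N_QN_{Q'}\le\tfrac12(N_Q^2+N_{Q'}^2)\le1+N_Q(N_Q-1)+N_{Q'}(N_{Q'}-1).$$
Sum this over the cubes $Q$ containing a particle with $S>1$, and over their neighbours $Q'$. We obtain
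$$\sum_x(S(x)-1)_+\le C'J\le C_1\sum_xP(x).$$
Finally,
$$2E_V(X)+|X|=\sum_x\big(|1-S(x)|-2(S(x)-1)_++MP(x)\big).$$
So $M=2C_1+1$ gives (8).

**Step 3: a configuration with $\Delta\equiv0$ belongs to $\mathcal G$.** In such a configuration $X$, all distances below $4.5$ lie in $D$. Every $Y(x)$ thus gives equality in Lemma A.8. Let $\ell_x$ and $g_x$ be the labeling and the isometry from that lemma, and put $c_x=\ell_x(x)$. We first show that
$$|z-x|\le1.4\quad\Longrightarrow\quad|Y(x)\cap B_{0.55}(z)|\ge K. \tag{9}$$
The ball $B_{1/2}(g_x^{-1}z)$ lies in $B_2$ and contains at least $K$ points of $c_x$. By Lemma A.8, each is $v_y$ for some $y\in Y(x)$, and then $|y-z|<1/2+\varepsilon$.

Let $x'\in Y(x)$. Applying (9) at the midpoint shows that $Y(x)\cap Y(x')$ has at least $K$ points. By Lemma A.7, these points span $\mathbb R^n$ affinely, and $\ell_x$ and $\ell_{x'}$ agree on them. In particular $\ell_x(x')=c_{x'}$. By (5), the isometries $g_{x'}$ and $g_x(\,\cdot+v(c_x,c_{x'}))$ agree on an affinely spanning set. Hence $g_x$ and $g_{x'}$ have the same linear part.

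By (9), if another particle is more than $2.1$ away from $x$, some point of $Y(x)$ is closer to it by at least $0.85$. So any two particles are joined by a finite chain of such neighbours, and all $g_x$ have the same linear part. After applying an isometry to $X$, we may assume that all $g_x$ are translations.

Put $u(x)=x-\tau(c_x)$ and $\Lambda=u(X)$. Then
$$u(y)-u(x)=v(c_x,c_y)\qquad\text{for }y\in Y(x).$$
We claim that, for every $x\in X$ and $z\in B_T(u(x))$,
$$z\in\Lambda\iff z-u(x)\in c_x. \tag{10}$$

Suppose first that $|z-u(x)|<2$. If $z=u(y)$, then $y\in Y(x)$, so $z-u(x)\in c_x$. The converse is the equality case of Lemma A.8.

If $|z-u(x)|\ge2$, choose $v\in c_x$ within $1/2$ of the unit vector in the direction of $z-u(x)$. Then $v=u(y)-u(x)$ for some $y\in Y(x)$, and $|z-u(y)|\le|z-u(x)|-1/2$. The adjacent labels $c_x$ and $c_y$ come from a common pattern, at relative position $v$. Hence $z-u(x)\in c_x$ exactly when $z-u(y)\in c_y$. Finitely many such steps reduce (10) to the first case.

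Translate so that $0\in\Lambda$. If $T=\infty$, then (10) says directly that $\Lambda\in\Xi$. If $T$ is finite, this follows from (10) and the local rules. In both cases $c_x$ is the label of $\Lambda-u(x)$, so $X=\Lambda^\tau$.

**Step 4: properties (S2)–(S4).** Inequality (8) gives the lower bound in (S2). For the upper bound, take the $N$ points of some $\Lambda^\tau$ nearest to the origin. All their pair energies are nonpositive. Since $\Lambda^\tau$ is a Delone set, all but $O(N^{1-1/n})$ of them retain every neighbour within distance $2.1$. This proves (S2).

For (S3), fix $L$ and $\delta$. There is an integer $j$ such that $\sum_{y\in X\cap B_j(x)}\Delta(y)<1/j$ forces $X$ to be $\delta$-close on $B_L(x)$ to a member of $\mathcal G$. Otherwise, take a counterexample $X_j$ for each $j$, with $x=0$. Once $1/j<\beta$, the set $X_j\cap B_j$ is $r_0$-separated. A subsequence therefore converges locally to a separated set containing $0$. The functions $\hat w$ and $b$ are continuous and of finite range, so the limit has $\Delta\equiv0$. By Step 3 it lies in $\mathcal G$, a contradiction.

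At most $\beta^{-1}\sum\Delta$ particles have $\Delta\ge\beta$. The remaining particles are $r_0$-separated, so any $y$ lies within distance $j$ of boundedly many of them. By double counting, at most $C_j\sum\Delta$ of them have local sum at least $1/j$. Now (8) gives (S3).

A periodic configuration outside $\mathcal G$ has $\Delta>0$ somewhere, by Step 3. So the average of $\Delta$ over a period is positive. Applying (8) to its intersections with large cubes gives (S4).

**Step 5: the remaining statements.** If $\mathcal C$ is finite, then so is $D$. Now let $\Lambda^\tau+t=(\Lambda')^\tau$. Take $x\in\Lambda^\tau$ and two other points of $\Lambda^\tau$ within distance $1$ of it. The labels inherited from $\Lambda$, and those inherited from $\Lambda'$ through the translation, are both labelings of this triple. They agree by the uniqueness in Lemma A.7. So $x$ and $x+t$ carry the same displacement. Subtracting it gives $\Lambda+t=\Lambda'$. ∎

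### A.4 Ground states for arbitrary Delone sets

> **Corollary A.5.** Theorem 4.1 holds, with finitely many wells when $\Lambda_0$ is periodic.

*Proof.* Rescale so that $R=1/(4K)$. Every ball of radius $1/4$ contains $K$ disjoint balls of radius $R$, hence at least $K$ points of $\Lambda_0$. Let $\varepsilon'>0$ be smaller than $\varepsilon/2$, than $1/20$, and than half the separation of $\Lambda_0$.

Choose a full-rank lattice $\Gamma$ with no nonzero vector of length at most $10$. If $\Lambda_0$ is periodic, choose $\Gamma$ inside its period lattice. Choose a finite set $F$ such that $\Pi=F+\Gamma$ meets every ball of radius $\varepsilon'$. Taking $F$ generic, we may also assume that, for $p,q,r\in F$,
$$p-2q+r\in\Gamma\quad\Longrightarrow\quad p=q=r.$$
Then every three-term progression in $\Pi$ has its difference in $\Gamma$.

Move each point of $\Lambda_0$ to a nearest point of $\Pi$, breaking ties lexicographically. This map is injective and commutes with translations by $\Gamma$. Call its image $\Lambda_1$.

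Let $\Xi$ consist of the sets that agree, on each ball about $0$, with $\Lambda_1-x$ for some $x\in\Lambda_1$. Since $\Lambda_1$ is a Delone subset of a periodic set, $\Xi$ is a pattern space. Its members have at least $K$ points in every ball of radius $1/2$. A period $v$ of a member gives a progression $-v,0,v$, a translate of which lies in $\Pi$. Hence $v\in\Gamma$, and $\Xi$ is admissible.

Apply Theorem A.4 with $T=\infty$ and displacements smaller than $\varepsilon'$. The range of $V$ is at most $4.5=18KR$. Rounding and displacement together move each point by less than $\varepsilon$, which gives statements 1 and 2.

If $\Lambda_0$ is periodic, then $\Lambda_1$ is $\Gamma$-periodic and $\Xi$ consists of finitely many translates of it. The displaced patterns are then translates of one periodic set, and $\mathcal C$ is finite. ∎

### A.5 Recovering labels from distances

**Lemma A.6 (Independence).** *If the squared lengths of a set of at most $\binom{n+2}2$ edges are algebraically dependent over $\Bbbk$, then these are all the edges of a complete graph on $n+2$ labels. In particular, lengths are positive and distinct edges have distinct lengths.*

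*Proof.* Pass to a minimal dependent subset, and treat the coordinates of $\tau$ as indeterminates. By the Jacobian criterion in characteristic zero, the gradients of the polynomials $d_e^2$ satisfy a linear relation over the rational function field. By minimality, all its coefficients $\omega_e$ are nonzero. The components belonging to a vertex $c$ give
$$\sum_{c'}\omega_{cc'}\big(v(c,c')+\tau(c')-\tau(c)\big)=0.$$
The neighbours $c'$ are distinct, so the vectors in this sum have algebraically independent coordinates. Any $n$ or fewer of them are linearly independent. Hence every vertex of the subgraph has degree at least $n+1$. Such a graph has at least $\binom{n+2}2$ edges, with equality only for the complete graph on $n+2$ vertices. ∎

Let $Y\subset\mathbb R^n$ be a finite set with all distances in $D$. For distinct $y,y'\in Y$, let $e(y,y')$ be the edge of length $|y-y'|$. A *labeling* of $Y$ is a map $\ell:Y\to\mathcal C$ with $e(y,y')=\{\ell(y),\ell(y')\}$ for all distinct $y,y'$. It is automatically injective.

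**Lemma A.7 (Decoding).** *If $|Y|\ge3$, then $Y$ has at most one labeling. There is $K=K(n)\ge n+4$ such that, if $|Y|\ge K$, then $Y$ has a labeling and spans $\mathbb R^n$ affinely.*

*Proof.* For distinct $y,y',y''$, the label of $y$ must be the unique common vertex of $e(y,y')$ and $e(y,y'')$. This proves uniqueness.

Put $q=n+4$ and $C_0=q+n(q+1)\binom q2$. Take $K$ from Theorem A.2 with $t=2C_0+n+1$. Let $A\subset Y$ be a rainbow set of size $t$.

**(a) A hyperplane, or a sphere centred at a point of $Y$, contains at most $n$ points of $A$.** The squared distances among $n+1$ points of $A$ are algebraically independent by Lemma A.6. Their Gram determinant is a nonzero polynomial in these numbers, so the points are affinely independent. In particular, $Y$ spans $\mathbb R^n$.

Suppose they lie on a sphere centred in $Y$. Its radius is some $d_e$, and the squared circumradius is a rational function over $\mathbb Q$ of their squared distances. If $e$ is not one of their edges, we get a dependent set of $\binom{n+1}2+1$ edges, contrary to Lemma A.6. If $e$ is one of their edges, independence forces the squared circumradius to equal that squared edge length identically. This fails for a regular simplex.

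**(b) Every rainbow $Z\subset Y$ with $|Z|\ge q$ has a labeling.** Take $n+2$ points of $Z$. As in (a), any $n+1$ of them are affinely independent and can serve as anchors. By (2) and Lemma A.6, the map $e$ sends their pairs onto the edges of a complete graph.

A triple in $Z$ is the intersection of the $(n+2)$-subsets containing it, and $e$ is injective on the pairs of $Z$. So the three pairs of a triple are sent onto an intersection of edge sets of complete graphs. That is, they are sent to a triangle.

For fixed $z\in Z$, the edges $e(z,z')$ therefore meet pairwise. There are at least four of them, so they share a vertex $\ell_Z(z)$. Distinct points receive distinct vertices, since the edges of a triangle have no common vertex. Thus $\ell_Z$ is a labeling.

**(c) If $Z\subset Y$ is rainbow and $|Z|\le q$, then all but at most $C_0$ points $a\in A$ lie outside $Z$ and make $Z\cup\{a\}$ rainbow.** A point outside $Z$ can fail in two ways. It may lie on the bisecting hyperplane of two points of $Z$. Or it may lie on a sphere centred in $Z$ whose radius is a distance in $Z$. There are at most $(q+1)\binom q2$ such hyperplanes and spheres, so (a) gives the bound.

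**(d) The labelings fit together.** By (c), every pair in $Y$ lies in a rainbow set of size $q$. Let $Z,Z'$ be two rainbow sets of this size containing $z$. By (c), at least $n+1$ points $a\in A$ extend both to larger rainbow sets.

For each such $a$, part (b) and uniqueness show that $e(z,a)$ contains both $\ell_Z(z)$ and $\ell_{Z'}(z)$. If these labels differed, all these edges would coincide. Then $z$ would be equidistant from $n+1$ points of $A$, contrary to (a). So $\ell(z)=\ell_Z(z)$ is well defined, and it is a labeling of $Y$. ∎

**Lemma A.8 (One neighbourhood).** *Let $x\in Y\subset\overline B_{2.1}(x)$, with all distances in $Y$ belonging to $D$. Then*
$$\sum_{y\in Y\setminus\{x\}}w(|x-y|)\le1.$$
*If equality holds, then $Y$ has a labeling $\ell$, and the vectors $v_y=v(\ell(x),\ell(y))$ are distinct points of $\ell(x)$ that include all of $\ell(x)\cap B_2$. Moreover, there is an isometry $g$ with $y=g(v_y+\tau(\ell(y)))$ for all $y\in Y$.*

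*Proof.* If $|Y|<K$, then by (6) the sum is at most $(K-2)/(K-1)<1$. Otherwise, Lemma A.7 gives a labeling.

The core of $\ell(y)$ is $(\ell(x)-v_y)\cap B_{T_0}$. Distinct points of $Y$ have adjacent labels, hence different cores. So the $v_y$ are distinct. For any $\Lambda$ with label $\ell(x)$, the sum equals $\sum_{y\ne x}w(\Lambda,v_y)$. By (6), this is at most $1$, with equality only if every point of $\Lambda\cap B_2$ is some $v_y$.

Finally, $|v_y|<2.2$, so (5) gives $v(\ell(y),\ell(y'))=v_{y'}-v_y$. By the definition of length, the map $v_y+\tau(\ell(y))\mapsto y$ preserves all distances. It therefore extends to an isometry of $\mathbb R^n$. ∎

## B Complexity

The range $18K(n)R$ depends neither on $\varepsilon$ nor on the complexity of the target. For a periodic target, let the enlarged cell contain $m$ points, each with at most $\nu$ neighbours within distance $5$ in the normalized scale. Then there are at most $m\nu/2$ wells. At fixed spacing, this number grows linearly with the size of the cell. The width $\eta$ and the constant $M$ come from compactness arguments, and we give no quantitative bounds for them.
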